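# Deterministic Calibration and Strategic Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kakade and Foster showed that when players best respond to a weakly calibrated public forecast, empirical play approaches the convex hull of the Nash equilibria. We construct deterministic, weakly calibrated forecasting rules, which never see a payoff, under which the same process selects among the equilibria. In every finite game the forecasts converge to a single *strategically stable* component, and all but a vanishing fraction of them approach its *perfect* equilibria. In a generic normal form game the limit is one equilibrium of index $+1$. In a generic extensive form game, play converges to one stable outcome. If the players round at a fixed precision, then in every game the forecasts, the mixed strategies and the empirical frequency all converge to one approximate equilibrium.

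**Keywords.** Calibration, Nash equilibria, strategic stability, perfect equilibria, fixed point index, learning

## 1 Introduction

Which equilibria does learning lead to? Foster and Vohra [1997] showed that best responses to calibrated forecasts lead to correlated equilibria. Kakade and Foster [2004] let the players share one deterministic, weakly calibrated forecast. Then most forecasts are near some approximate Nash equilibrium, and empirical play approaches the convex hull of these equilibria. This permits play to move among distant equilibria forever. It also permits play to settle on an equilibrium that the slightest tremble would destroy.

Later work on calibration leaves both possibilities open. Foster and Hart [2018, 2021] obtain approximate Nash play in most periods from smooth calibration (with finite recall) and from continuous calibration. Qiao and Zheng [2024] and Ji and Gu [2026] determine the optimal rate of the binary calibration error. Away from calibration, randomized search reaches Nash equilibria (Foster and Young [2003], Germano and Lugosi [2007]), but does not select among them.

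The known links between learning and refinements are local or confined to special games. Swinkels [1993] and Demichelis and Ritzberger [2003] show, under topological conditions, that *if* a set attracts a suitable dynamic then it contains a stable set in the sense of Kohlberg and Mertens [1986]. Du [2026] relates local learnability to the index. Bernasconi et al. [2022] learn perfect equilibria in two-player zero-sum games. In generic signaling games, stable outcomes are limits of suitably chosen steady states of a learning model (arXiv:2612.39646). We know of no earlier process of best responses to forecasts that reaches a stable component in every finite game.

There are two main contributions.

**Stable Convergence.** We keep the players of Kakade and Foster and choose the forecasting rule. As the players' rounding is slowly refined, the whole sequence of forecasts converges to one connected component of exact Nash equilibria. This component survives all small trembles, so it contains a Kohlberg–Mertens stable set and a proper equilibrium. For example, in the battle of the sexes the limit is one of the two pure equilibria. In the beer–quiche game of Cho and Kreps [1987], the limit outcome is pooling on beer.

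Informally, the forecaster records which actions have been played near which forecasts, at finer and finer resolutions. At each resolution it keeps one cluster of forecasts that its records allow to be self-fulfilling, and it chooses a cluster of positive fixed point index. The index guarantees both that calibration is possible inside the cluster and that trembles cannot remove the cluster's equilibria.

**A Single Limit.** If the rounding precision $\epsilon$ is held fixed, we obtain convergence to a point in every game, including games with a continuum of equilibria. For small $\epsilon$ this point is close to a stable component.

These results are asymptotic. Our rules are told the players' precision, they spend a vanishing fraction of rounds probing a grid, and their worst-case calibration bound decays slowly. We make no claim of computational efficiency (see Hazan and Kakade [2012]). The rules use memory, so the impossibility theorem of Hart and Mas-Colell [2003] does not apply.

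## 2 Guarded Calibration

Let $\mathcal A$ be a finite set of outcomes and $\Delta$ the simplex of distributions on it, with the $l_1$ norm $|\cdot|$. The outcome $X_t$ of round $t$ is written as a vertex of $\Delta$. A deterministic forecasting rule $F$ maps $X_1,\dots,X_{t-1}$ to a forecast $f_t\in\Delta$. We write $d(p,Q)=\inf_{q\in Q}|p-q|$, and $\mathrm{Convex}(Q)$ for the convex hull of $Q$ in $\Delta$.

### 2.1 Weak Calibration

The rule $F$ is *uniformly weakly calibrated* if, for every Lipschitz $w:\Delta\to[0,1]$,
$$\sup_X\Big|\frac1T\sum_{t\le T}w(f_t)(X_t-f_t)\Big|\to0 .$$
Kakade and Foster [2004, Theorem 1] prove that a deterministic rule with this property exists. Fix one and call it $F^0$.

### 2.2 Guarding a Forecasting Rule

We use the familiar device of falling back on a safe algorithm. Fix a positive nondecreasing *budget* $b$ with $b(T)\to\infty$ and $b(T)=o(T)$. Each round is either *active* or *inactive*. In active rounds the forecast comes from a deterministic *core* rule. In inactive rounds it comes from $F^0$, run on the inactive rounds alone. Put
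$$D_T=\sup_w\Big|\sum_{t\le T,\ t\text{ active}}w(f_t)(X_t-f_t)\Big|,$$
where $w$ ranges over the 1-Lipschitz functions into $[0,1]$. Round $t$ is active if and only if $D_{t-1}\le b(t)$. We call the result the *guarded* rule.

**Lemma 1.** *(Guard) For any core, the guarded rule is uniformly weakly calibrated and has infinitely many active rounds. On any sequence with $D_T=o(b(T))$, only finitely many rounds are inactive.*

*Proof.* An active round raises $D$ by at most 2, so $D_T\le b(T)+2$. For a $\lambda$-Lipschitz $w$, the active rounds therefore contribute at most $\max(1,\lambda)(b(T)+2)$ to the unnormalized error. The inactive rounds contribute the unnormalized error of $F^0$ on at most $T$ rounds, which is $o(T)$ uniformly. If the active rounds stopped, $D$ would be constant while $b\to\infty$, a contradiction. The last claim follows from the definition of an active round. □

## 3 Publicly Calibrated Selection

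There are $n$ players. Player $i$ has a finite action set $\mathcal A_i$ and a payoff $u_i:\mathcal A\to[0,1]$, where $\mathcal A=\prod_i\mathcal A_i$. For $f\in\Delta$, let $u_i(a,f)$ be the expected payoff of action $a$ against the marginal of $f$ on the other players. An action is an *$\eta$-best reply* to $f$ if it comes within $\eta$ of the maximum of $u_i(\cdot,f)$. The set of exact best replies is $BR_i(f)$. Since $u_i(a,\cdot)-u_i(a',\cdot)$ is 1-Lipschitz,
$$\text{an $\eta$-best reply to $f$ is an $(\eta+|f-f'|)$-best reply to $f'$.}\tag{1}$$

Let $\Sigma\subset\Delta$ be the set of product distributions, or *profiles*. Write $f^i$ for the marginal of $f$ on $\mathcal A_i$, and $[f]=(f^1,\dots,f^n)\in\mathbb R^m$, where $m=\sum_i|\mathcal A_i|$. For profiles,
$$\max_i|x^i-y^i|\le|x-y|\le\sum_i|x^i-y^i| .$$
So $x\mapsto[x]$ identifies $\Sigma$ with a polytope, and for $h\le1$ an $h$-separated subset of $\Sigma$ has $O(h^{-m})$ points. A *map* on a compact $U\subset\Sigma$ will mean a correspondence from $U$ to $\Sigma$ with closed graph, whose values are nonempty and convex in this polytope. The mixed best reply correspondence $BR$ is a map on $\Sigma$.

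Let $NE_\epsilon$ be the set of profiles $x$ that use only $\epsilon$-best replies to $x$, and let $NE=NE_0$. The set $NE$ has finitely many connected components, each compact (Kohlberg and Mertens [1986]). An equilibrium is *perfect* if it is a limit of completely mixed profiles in which the probability of every action that is not a best reply tends to 0 (Selten [1975], Myerson [1978]). Let $PE$ be the set of perfect equilibria.

### 3.1 Stability and the Index

Let $\tau$ be any map on $\Sigma$, thought of as a tremble, and let $\alpha\in(0,1]^n$. A profile $x$ is an *$(\alpha,\tau)$-equilibrium* if, for some $y\in BR(x)$ and $z\in\tau(x)$,
$$x^i=(1-\alpha_i)y^i+\alpha_iz^i\quad\text{for all }i.$$
Call a component $C$ of $NE$ *stable* if for every $\delta>0$ there is $\alpha_0>0$ such that, for all $\tau$ and all $\alpha\in(0,\alpha_0]^n$, some $(\alpha,\tau)$-equilibrium lies within $\delta$ of $C$.

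Constant, completely mixed trembles are the perturbations of Kohlberg and Mertens, so a stable component contains one of their stable sets. Letting the tremble depend on $x$ is a stronger demand, in the spirit of Hillas [1990]. It also forces $C$ to contain a proper equilibrium. To see this, set every $\alpha_i$ equal to a small number $s$. Following Myerson [1978], let $\tau(x)$ consist of the $z$ such that $z^i[a]\ge s^{|\mathcal A_i|}/|\mathcal A_i|$ for all $a$, and $z^i[a]\le sz^i[a']$ whenever $u_i(a,x)<u_i(a',x)$. An $(\alpha,\tau)$-equilibrium is completely mixed, and for such a pair $x^i[a]=sz^i[a]\le sx^i[a']$. Its limit points as $s\to0$ are proper by definition.

A map $\phi$ on $U$ is *admissible* if it has no fixed point on the boundary of $U$. (Boundaries and interiors are relative to $\Sigma$.) Every admissible map has an integer index $\mathrm{ind}(\phi,U)$, with the following standard properties (McLennan [2018]).

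- **(I1)** $\mathrm{ind}(\phi,\Sigma)=1$.
- **(I2)** If $U^1,\dots,U^p$ are disjoint compact subsets of $U$ whose interiors contain all the fixed points, then $\mathrm{ind}(\phi,U)=\sum_j\mathrm{ind}(\phi,U^j)$. In particular, a map of nonzero index has a fixed point.
- **(I3)** If $\psi$ is a map on $U$ with $\psi(x)\subset\phi(x)$ for all $x$, then $\psi$ is admissible and has the same index as $\phi$.

Property (I3) is homotopy invariance, applied to $(1-s)\psi+s\phi\subset\phi$. The index of a component $C$ is $\mathrm{ind}(BR,U)$, for any compact $U$ that has $C$ in its interior and contains no other equilibrium. This is the usual index of game theory (Govindan and Wilson [2005]).

Finally, call $C$ *visible* if it is a single point, or if each action that is a best reply somewhere on $C$ is the unique best reply to some $f\in\Delta$.

### 3.2 Selecting with Public Forecasts

An *$\epsilon$-response* is a function $\pi:\Delta\to\Sigma$ such that $\pi(f)$ uses only $\epsilon$-best replies to $f$. In the *public learning process*, $f_t$ is announced and $X_t$ is drawn from $\pi_t(f_t)$, where $\pi_1,\pi_2,\dots$ is a fixed sequence of responses. The forecaster knows neither the payoffs nor the responses.

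The players of Kakade and Foster independently round $f$ to a random corner of its cell, in a triangulation whose cells have diameter at most $\epsilon$. They then best respond, with a fixed rule for ties. The rounding probabilities are continuous and piecewise affine, so by (1) this is a Lipschitz $\epsilon$-response.

Call the responses *slowly varying* if $\pi_1,\dots,\pi_T$ have Lipschitz constants at most $T^{o(1)}$ and the response changes at most $T^{o(1)}$ times by round $T$. Any sequence of triangulations gives slowly varying responses if each is kept for long enough. This is the setting of Corollary 2 of Kakade and Foster, which concludes that empirical play approaches $\mathrm{Convex}(NE)$.

**Theorem 1.** *(Stable Convergence) Fix the action sets and a sequence $\epsilon_t\to0$. There is a deterministic, uniformly weakly calibrated rule with the following property. For all payoffs and all slowly varying $\epsilon_t$-responses $\pi_t$, with probability 1 there is a stable component $C$, of positive index if it is visible, such that:*

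1. *$d(f_t,C)\to0$.*
2. *$d(f_t,C\cap PE)\to0$ outside an exceptional set that contains at most $T^{o(1)}$ of the first $T$ rounds.*
3. *$\frac1T\sum_{t\le T}|\pi_t(f_t)-f_t|\to0$, and*
$$d\Big(\frac1T\sum_{t\le T}X_t,\ \mathrm{Convex}(C\cap PE)\Big)\to0 .$$

**Corollary 1.** *If the game has finitely many equilibria, then with probability 1 the forecasts and the empirical frequency converge to a single perfect equilibrium of positive index.*

This holds because every component is then a point. In a generic game all indices are $\pm1$, and the equilibria of index $+1$ are exactly the *sustainable* ones (Govindan et al. [2023]).

**Corollary 2.** *Suppose the game is the normal form of an extensive game with perfect recall whose equilibria induce finitely many distributions on terminal nodes. With probability 1, the empirical distribution of terminal nodes converges to a single distribution. This limit is induced by a Kohlberg–Mertens stable set and by a sequential equilibrium.*

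*Proof.* The distribution on terminal nodes is a linear function on $\Delta$. It is constant on the connected set $C$, and hence on $\mathrm{Convex}(C)$. The set $C$ contains a stable set and a proper equilibrium, and a proper equilibrium induces a sequential equilibrium outcome (van Damme [1984]). □

The finiteness hypothesis holds for generic payoffs on any tree (Kreps and Wilson [1982], Kohlberg and Mertens [1986]). Note that the forecaster here observes the players' full pure strategies.

The next result is in the setting of Theorem 2 of Kakade and Foster, which concludes that empirical play approaches $\mathrm{Convex}(NE_{2\epsilon})$.

**Theorem 2.** *(A Single Limit) Fix the action sets. For each $\epsilon>0$ there is a deterministic, uniformly weakly calibrated rule $F_\epsilon$ with the following properties.*

1. *In any game, if the players use a fixed Lipschitz $\epsilon$-response $\pi$, then with probability 1 there is $f^*\in NE_\epsilon$ such that*
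$$f_t\to f^*,\qquad\pi(f_t)\to f^*,\qquad\frac1T\sum_{t\le T}X_t\to f^* .$$
2. *For each game and $\delta>0$ there is $\epsilon_0>0$, independent of $\pi$, such that for $\epsilon<\epsilon_0$ the limit $f^*$ is almost surely within $\delta$ of a stable component. This component has positive index if it is visible.*

Independent randomization is needed in Theorem 1 only to calibrate the *joint* distribution of play. If calibration on each player is enough, ties may be broken adversarially.

**Theorem 3.** *(Arbitrary Best Replies) Fix the action sets and $\epsilon_t\to0$. There is a deterministic rule such that, for every player $i$ and every Lipschitz $w:\Delta\to[0,1]$,*
$$\sup_X\Big|\frac1T\sum_{t\le T}w(f_t)(X_t^i-f_t^i)\Big|\to0 .$$
*Moreover, in any game and on every sequence in which each action is an $\epsilon_t$-best reply to $f_t$, conclusions 1 and 2 of Theorem 1 hold for a stable component $C$, of positive index if it is visible.*

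### 3.3 Limits to Selection

Three examples, all with the rounding players of Kakade and Foster, explain the form of these statements.

*The rule must be chosen.* Let both players receive 1 at $(T,L)$ and 0 at the other three outcomes of a $2\times2$ game. Forecast $(B,R)$ until something else happens, and then switch to $F^0$. This rule is uniformly weakly calibrated. If ties favor $B$ and $R$, the isolated, imperfect equilibrium $(B,R)$ is played forever.

*Perfect cannot be replaced by proper.* Let player 1 receive 1 at $(T,M)$ and $(B,R)$, and 0 otherwise. Let the actions $L,M,R$ pay player 2 the amounts $1,\frac12,0$ in one game and $1,0,\frac12$ in another. The unique proper equilibria are $(T,L)$ and $(B,L)$ respectively. The two games have the same best replies, so under any rule the two processes have the same law.

*Visibility cannot be dropped.* Let both players receive 1 at $(T,L)$ and $(B,R)$, and 0 at $(T,R)$ and $(B,L)$. Give player 1 a third action $H$, against which player 2 always receives 0. In one game $H$ pays player 1 the same as $T$, and in another the same as $B$. In the first game $(B,R)$ is strict, so it has index $+1$. The other equilibria form one component, which therefore has index 0. In the second game the only component of nonzero index is likewise $\{(T,L)\}$. If ties are broken in the order $T,B,H$, the two processes again have the same law.

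## 4 Confining the Forecasts

All three theorems use one construction. It is an online version of the search for an essential component, which goes back to Kinoshita [1952] and underlies the existence proof of Kohlberg and Mertens [1986]. The difficulty is that the forecaster must carry it out without knowing the best reply correspondence.

### 4.1 Ledgers and Regions

For each *level* $\ell\ge1$, put
$$r_\ell=4^{-\ell},\qquad\theta_\ell=\frac1{\ell+1}.$$
Fix a set $G_\ell\subset\Delta$ of size $e^{O(\ell)}$ such that every point of $\Delta$ is within $r_\ell^2$ of $G_\ell$. The construction has one parameter, a nondecreasing sequence of positive integers $k(t)$, called the *depth*.

The *ledger* $L_\ell$ starts empty. After each active round $t$ with $k(t)\ge\ell$, we add to it every triple $(g,i,a)$ such that $g\in G_\ell$, $|g-f_t|\le r_\ell^2$, and player $i$ played $a$ in that round. Each ledger is an increasing subset of a finite set. For $x\in\Sigma$ define
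$$S_\ell^i(x)=\{a:\ (g,i,a)\in L_\ell\text{ for some }g\text{ with }|g-x|\le r_\ell\},$$
$$E_\ell(x)=\{y\in\Sigma:\ y^i(S_\ell^i(x))\ge1-\theta_\ell\text{ for all }i\},$$
and let $E_0(x)=\Sigma$. Each set $\{x:a\in S_\ell^i(x)\}$ is closed. So $E_\ell$ has closed graph and convex, possibly empty, values.

These correspondences are nested:
$$E_\ell(x)\subset E_{\ell-1}(x).\tag{2}$$
For $\ell=1$ this is trivial. For $\ell\ge2$, write $r=r_{\ell-1}$. An action $a\in S_\ell^i(x)$ was played at a forecast within $r/4+r^2/16$ of $x$. The same round put a triple $(g,i,a)$ in $L_{\ell-1}$ with $|g-x|\le r/4+r^2/16+r^2<r$. Thus $S_\ell^i(x)\subset S_{\ell-1}^i(x)$, and (2) follows because $\theta_\ell<\theta_{\ell-1}$.

At the start of an active round $t$, the core builds compact *regions* $\Sigma=U_0\supset U_1\supset\cdots$ such that
$$E_\ell\text{ is an admissible map on }U_\ell\text{ of positive index.}\tag{3}$$
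This holds for $\ell=0$ by (I1). For $\ell=1,\dots,k(t)$ it does the following.

1. If some $g\in G_\ell$ within $r_\ell$ of $U_{\ell-1}$ appears in no triple of $L_\ell$, forecast such a $g$ and stop. We call this round a *probe* at level $\ell$.
2. Otherwise let $Z$ be the set of fixed points of $E_\ell$ in $U_{\ell-1}$. Put two points of $Z$ in the same class if they are joined by a finite chain in $Z$ with steps at most $2r_\ell$. For each class $Z^j$ let $U^j=\{x\in U_{\ell-1}:d(x,Z^j)\le r_\ell\}$. Take $U_\ell$ to be a $U^j$ on which $E_\ell$ has positive index.

Choices are made by a fixed rule, so that $U_\ell$ depends only on $L_1,\dots,L_\ell$. If there is no probe, the core forecasts a point of $U_{k(t)}$. Sections 5 and 6 say which point.

**Lemma 2.** *(Existence) Step 2 is well defined and preserves (3). Any two points of $U_\ell$ are joined by a chain in $U_\ell$ with steps at most $2r_\ell$.*

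*Proof.* Each $x\in U_{\ell-1}$ is within $r_\ell$ of a point of $G_\ell$. That point appears in $L_\ell$, and so it appears with every player. Hence $E_\ell$ is a map on $U_{\ell-1}$. By (2) and (I3) it is admissible there with positive index, so $Z$ is a nonempty compact subset of the interior of $U_{\ell-1}$.

Points of different classes are more than $2r_\ell$ apart. So there are finitely many classes, each compact, and the sets $U^j$ are disjoint. Each $U^j$ has $Z^j$ in its interior. By (I2) some $U^j$ has positive index. The last claim holds because every point of $U^j$ is within $r_\ell$ of $Z^j$. □

### 4.2 The Regions Are Stable

**Lemma 3.** *(Selection) For each game and $\delta>0$ there are $\kappa>0$ and $\ell_0$ with the following property. Suppose that $\ell\ge\ell_0$, that $U_\ell$ has been built, and that every action recorded in $L_\ell$ was a $\kappa r_\ell$-best reply to the forecast of its round. Then all of $U_\ell$ lies within $\delta$ of one stable component $C$. If $C$ is visible, its index is positive.*

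*Proof.* Shrink $\delta$ so that distinct components are more than $4\delta$ apart. Write $r=r_\ell$ and $S^i=S_\ell^i$.

*The ledger contains exact best replies.* Call two actions $a,a'$ of player $i$ *twins* if $u_i(a,\cdot)=u_i(a',\cdot)$. Every action is its own twin. Call $a$ *exposed* if at some $q_a\in\Delta$ it does strictly better than every action that is not its twin. (Compare the refined best replies of Balkenborg et al. [2013].) Let $\gamma\in(0,1]$ be a lower bound on all these finitely many margins. Take $\kappa=\gamma/8$, and $\ell_0$ so large that $2r<\gamma/8$.

The points of $\Delta$ at which two non-twins tie form a nowhere dense set. At any other point every best reply is exposed. Taking limits, $BR_i(x)$ contains an exposed action for every $x$.

Let $x\in U_\ell$, and let $a$ be any exposed action in $BR_i(x)$. Form the mixture $q=(1-r/4)x+(r/4)q_a$ in $\Delta$. At $q$, the action $a$ beats each non-twin by at least $\gamma r/4$. Choose $g\in G_\ell$ within $r^2$ of $q$. Then $|g-x|\le r/2+r^2\le r$. Since there was no probe at level $\ell$, some triple $(g,i,a')$ is in $L_\ell$, and $a'\in S^i(x)$. By (1), $a'$ is a $(\kappa r+2r^2)$-best reply to $q$. As $\kappa r+2r^2<\gamma r/4$, it is a twin of $a$. We have shown that
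$$\text{for }x\in U_\ell,\text{ every exposed }a\in BR_i(x)\text{ has a twin in }S^i(x).\tag{4}$$
Let $B(x)$ be the set of profiles in which each player $i$ uses only actions in $BR_i(x)\cap S^i(x)$. By (4), $B$ is a map on $U_\ell$. It is contained in both $BR$ and $E_\ell$.

*The region is near one component.* For a profile $x$, let $\mathrm{gap}(x)$ be the largest gain any player can make by deviating. This function is continuous and its zero set is $NE$. By compactness, profiles with small gap are uniformly close to $NE$.

By (1), each action in $S^i(x)$ is a $3r$-best reply to $x$. So a fixed point of $E_\ell$ has gap at most $3r+\theta_\ell$, and every point of $U_\ell$ is within $r$ of such a fixed point. If $\ell_0$ is large, then $U_\ell$ lies within $\delta$ of $NE$ and $2r<\delta$. The chains of Lemma 2 then keep $U_\ell$ within $\delta$ of a single component $C$.

*The component is stable.* Take any tremble $\tau$ and any $\alpha\in(0,\theta_\ell]^n$. The map
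$$x\mapsto\big\{\big((1-\alpha_i)y^i+\alpha_iz^i\big)_{i}:\ y\in B(x),\ z\in\tau(x)\big\}$$
is contained in $E_\ell$. By (3), (I3) and (I2) it has a fixed point $x\in U_\ell$. This $x$ is an $(\alpha,\tau)$-equilibrium, and $\mathrm{gap}(x)\le\max_i\alpha_i$. As $\alpha\to0$, its distance to $NE$ tends to 0 uniformly in $\tau$. Since it stays within $\delta$ of $C$, so does its distance to $C$. Hence $C$ is stable.

*The index.* By (I3), $B$ is admissible on $U_\ell$ with positive index. So it has a fixed point in the interior of $U_\ell$. This point is an equilibrium and must belong to $C$. If $C$ is a single point, $C$ therefore lies in the interior of $U_\ell$.

Suppose instead that $C$ is visible in the second sense. For $x\in C\cap U_\ell$, every best reply to $x$ is exposed and has no twin but itself. By (4), $B(x)=BR(x)$, so $x$ is a fixed point of $B$ and is interior to $U_\ell$. Thus $C\cap U_\ell$ is nonempty, open and closed in $C$. Again $C$ lies in the interior of $U_\ell$.

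In both cases $U_\ell$ contains no other equilibrium. By (I3), the index of $C$ is $\mathrm{ind}(BR,U_\ell)=\mathrm{ind}(B,U_\ell)>0$. □

**Lemma 4.** *(Confinement) Suppose $k(t)\to\infty$ and $\epsilon_t4^{k(t)}\to0$. Consider any sequence with infinitely many active rounds in which every action is an $\epsilon_t$-best reply to $f_t$. There is a stable component $C$, of positive index if it is visible, such that $d(f_t,C)\to0$ along the active rounds.*

*Proof.* Fix $\ell$. Eventually $k(t)\ge\ell$ and $L_1,\dots,L_\ell$ stop changing. A probe changes the ledger of its level, so from then on there are no probes at levels up to $\ell$, and $U_\ell$ equals a fixed set $U_\ell^*$. Every later active forecast is either a point of $U_\ell^*$ or a probe at a deeper level. In both cases it is within $r_\ell$ of $U_\ell^*$.

An action recorded in $L_\ell$ in round $t$ was an $\epsilon_t$-best reply, and $\epsilon_t\le\epsilon_t4^{k(t)}r_\ell$. Moreover,
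$$\sup\{\epsilon_t4^{k(t)}:\ k(t)\ge\ell\}\to0\quad\text{as }\ell\to\infty.\tag{5}$$
So for each $\delta$, Lemma 3 applies to $U_\ell^*$ for all large $\ell$. The sets $U_\ell^*$ are nested and nonempty, so it gives the same component $C$ for all small $\delta$ and large $\ell$. Hence $\limsup d(f_t,C)\le\delta+r_\ell$ along the active rounds. Let $\ell\to\infty$ and then $\delta\to0$. □

## 5 A Calibrated Algorithm That Selects

This section proves Theorems 1 and 3. Choose a depth with
$$k(t)\to\infty,\qquad k(t)=o(\log t),\qquad\epsilon_t4^{k(t)}\to0 .$$
The core adapts the fixed point forecast of Kakade and Foster, in the "hedging" form of Foster and Hart [2021]. Property (3) takes the place of Brouwer's theorem, and this keeps the forecast inside the region.

### 5.1 The Algorithm: Hedge Inside the Region

An *epoch* is a maximal interval of rounds on which $k(t)$, $\lfloor\log_2t\rfloor$ and the ledgers (at the start of the round) are constant. A round that changes a ledger, and in particular a probe, is the last of its epoch. The number of epochs that meet $[1,T]$ is at most
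$$1+k(T)+\log_2T+m\sum_{\ell\le k(T)}|G_\ell|=T^{o(1)} .\tag{6}$$
The same bound holds for the number of probes. Call an active round *hedged* if it is not a probe.

Within an epoch write $k=k(t)$, $\theta=\theta_k$, $T_0=2^{\lfloor\log_2t\rfloor}$ and $h=T_0^{-1/(m+2)}$. Take an $(h/2)$-net $V$ of $\Sigma$ with $O(h^{-m})$ points. Let $w_v(x)$ be proportional to $\max(0,h-|x-v|)$, with $\sum_{v\in V}w_v(x)=1$.

For a profile $y$, let $J_\theta(y)$ be the profile in which each player follows $y^i$ with probability $1-\theta$ and plays uniformly otherwise. The error of a hedged round is
$$z_t=[J_\theta(X_t)]-[f_t]\in\mathbb R^m,$$
and its Euclidean norm satisfies $\|z_t\|^2\le2n$. Define
$$R_v=\sum_sw_v(f_s)z_s,\qquad H(x)=\sum_{v\in V}w_v(x)R_v,$$
where $s$ runs over the earlier hedged rounds of the epoch.

Let $O^i(x)\subset S_k^i(x)$ be defined like $S_k^i(x)$, but with the strict inequality $|g-x|<r_k$. For $x\in U_k$, let $\phi(x)$ be the set of all $J_\theta(y)$ such that each $y^i$ is supported on $S_k^i(x)$ and
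$$H(x)\cdot[J_\theta(y)]\ \ge\ H(x)\cdot[J_\theta(a)]\quad\text{for every pure profile }a\in\prod_iO^i(x).\tag{7}$$
In a hedged round, the core *forecasts a fixed point of $\phi$ in $U_k$*.

### 5.2 The Analysis

**Lemma 5.** *(Hedging) The fixed point exists. If a hedged round $t$ changes no ledger, then $H(f_t)\cdot z_t\le0$.*

*Proof.* The set $\phi(x)$ is convex. It is nonempty, since we may take $y$ to maximize the left side of (7) over the pure profiles in $\prod_iS_k^i(x)$. For $x'$ near $x$ we have $S_k^i(x')\subset S_k^i(x)$ and $O^i(x')\supset O^i(x)$. As $H$ is continuous, $\phi$ has closed graph. Also $\phi\subset E_k$. By (3), (I3) and (I2), $\phi$ has a fixed point.

Let $a$ be the profile played in round $t$, and take $g\in G_k$ within $r_k^2<r_k$ of $f_t$. If $L_k$ does not change, it already contained each $(g,i,a_i)$. So $a\in\prod_iO^i(f_t)$, and the claim is (7) with $x=f_t=J_\theta(y)$. □

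Put $\beta=(m+1)/(m+2)$.

**Lemma 6.** *(Error Bound) Let $I\subset[1,T]$ be an interval inside one epoch. Let $\psi:\Sigma\to\mathbb R^m$ have norm and Lipschitz constant at most $\Lambda$. On every sequence,*
$$\Big|\sum_{t\in I,\ t\text{ hedged}}\psi(f_t)\cdot z_t\Big|\le c\Lambda T^\beta,$$
*where $c$ depends only on the action sets.*

*Proof.* A hedged round changes $\sum_v\|R_v\|^2$ by
$$2H(f_t)\cdot z_t+\|z_t\|^2\sum_vw_v(f_t)^2 .$$
By Lemma 5 this is at most $2n$, except possibly in the last round of the epoch. That round changes $\sum_v\|R_v\|$ by at most $\sqrt{2n}$. The epoch has at most $T_0$ rounds. So by Cauchy–Schwarz, throughout the epoch and at its end,
$$\sum_v\|R_v\|\le\sqrt{2nT_0|V|}+\sqrt{2n}=O(T_0^\beta).$$
Replacing $\psi(f_t)$ by $\sum_vw_v(f_t)\psi(v)$ changes the sum in the lemma by at most $\sqrt{2n}\,\Lambda hT_0=O(\Lambda T_0^\beta)$. The new sum is $\sum_v\psi(v)\cdot(R_v''-R_v')$, where $R_v'$ and $R_v''$ are the values before and after $I$. This is also $O(\Lambda T_0^\beta)$. Finally, $T_0\le T$. □

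**Lemma 7.** *(Perfection) If every action is an $\epsilon_t$-best reply to $f_t$, then every limit point of the hedged forecasts is a perfect equilibrium.*

*Proof.* On $\Sigma\times[0,1]$ define
$$\Gamma(y,\theta)=\sum_i\Big(\max_au_i(a,J_\theta(y))-\sum_ay^i[a]\,u_i(a,J_\theta(y))\Big).$$
This is a continuous, nonnegative semialgebraic function on a compact semialgebraic set, and it vanishes on $NE\times\{0\}$. The Łojasiewicz inequality (Bochnak et al. [1998, Corollary 2.6.7]) gives $c',\nu>0$ such that every point $(y,\theta)$ is within $c'\,\Gamma(y,\theta)^\nu$ of a zero of $\Gamma$.

A hedged forecast at depth $k$ has the form $f_t=J_{\theta_k}(y)$, with $y^i$ supported on $S_k^i(f_t)$. For large $k$, (1) and (5) show that these actions are $3r_k$-best replies to $f_t$. So $\Gamma(y,\theta_k)\le3n4^{-k}$, and there is a zero $(y',\theta')$ within $O(4^{-\nu k})$ of $(y,\theta_k)$.

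Since $\theta_k=1/(k+1)$, we have $0<\theta'<2\theta_k$ for large $k$. The profile $J_{\theta'}(y')$ is thus completely mixed, and it gives probability at most $\theta'$ to each action that is not a best reply to it. Its distance from $f_t$ tends to 0. □

### 5.3 Completing the Proofs

*Proof of Theorem 3.* Run the core without the guard, so that every round is active. Apply Lemma 6 on each epoch, with $\psi$ equal to $w$ times a coordinate vector. By (6),
$$\Big\|\sum_{t\le T,\ t\text{ hedged}}w(f_t)z_t\Big\|\le T^{\beta+o(1)}$$
uniformly in $X$. The vector $[X_t]-[f_t]$ differs from $z_t$ by $O(\theta_{k(t)})$, which tends to 0, and there are at most $T^{o(1)}$ probes. This proves the calibration claim. The rest follows from Lemmas 4 and 7, with the probes as the exceptional rounds. □

*Proof of Theorem 1.* Guard the core with the budget $b(T)=\sum_{t\le T}\sqrt{\theta_{k(t)}}$. This is $o(T)$ and at least $T/\sqrt{k(T)+1}$. Hence both $\sum_{t\le T}\theta_{k(t)}$ and every power $T^s$ with $s<1$ are $o(b(T))$. By Lemma 1 the rule is uniformly weakly calibrated. We show that $D_T=o(b(T))$ with probability 1.

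Put $\psi_t(x)=[J_{\theta_{k(t)}}(\pi_t(x))]-[x]$. Cut $[1,T]$ into at most $T^{o(1)}$ intervals on which both the epoch and the response are constant. On each of them $\psi_t$ is a single function, with norm and Lipschitz constant at most $T^{o(1)}$. Lemma 6 gives
$$\sum_{t\le T,\ t\text{ hedged}}\psi_t(f_t)\cdot z_t\le T^{\beta+o(1)} .$$
The past determines $f_t$ and whether round $t$ is hedged, and in a hedged round the conditional mean of $z_t$ is $\psi_t(f_t)$. So the sum of $\psi_t(f_t)\cdot(z_t-\psi_t(f_t))$ over hedged rounds is a martingale with bounded increments. By the Azuma–Hoeffding inequality and Borel–Cantelli it is almost surely $O(\sqrt{T\log T})$. Since $\beta>1/2$,
$$\sum_{t\le T,\ t\text{ hedged}}\|\psi_t(f_t)\|^2\le T^{\beta+o(1)} .$$
In a hedged round $f_t$ and $\pi_t(f_t)$ are both product distributions, so
$$|\pi_t(f_t)-f_t|\le\sqrt m\,\|\psi_t(f_t)\|+2n\theta_{k(t)} .$$
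Using Cauchy–Schwarz, and charging 2 for each probe,
$$\sum_{t\le T,\ t\text{ active}}|\pi_t(f_t)-f_t|\le T^{(1+\beta)/2+o(1)}+2n\sum_{t\le T}\theta_{k(t)}=o(b(T)).\tag{8}$$

It remains to bound the noise $X_t-\pi_t(f_t)$ uniformly over test functions. For each $T$, partition $\Delta$ into $O(T^{1/4})$ cells of diameter at most $\rho=T^{-1/(4|\mathcal A|)}$. Fix a cell and a coordinate, and sum the noise over the active rounds $t\le T$ with $f_t$ in that cell. By Azuma–Hoeffding, this sum exceeds $\sqrt{T\log T}$ in absolute value with probability at most $2T^{-2}$. By Borel–Cantelli, almost surely no cell and coordinate does so once $T$ is large. A 1-Lipschitz $w$ is within $\rho$ of a constant on each cell. Therefore
$$\sup_w\Big|\sum_{t\le T,\ t\text{ active}}w(f_t)(X_t-\pi_t(f_t))\Big|\le2\rho T+O\big(T^{3/4}\sqrt{\log T}\big)=o(b(T)).$$

With (8) this gives $D_T=o(b(T))$. By Lemma 1, almost surely all but finitely many rounds are active. Conclusions 1 and 2 now follow from Lemmas 4 and 7 and the bound (6). The first part of conclusion 3 follows from (8).

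For the second part, conclusion 2 shows that $\frac1T\sum_{t\le T}f_t$ approaches $\mathrm{Convex}(C\cap PE)$. Calibration with $w=1$ shows that $\frac1T\sum_{t\le T}(X_t-f_t)\to0$. □

## 6 A Calibrated Algorithm with a Single Limit

This section proves Theorem 2. Use the constant depth $k=\max(1,\lfloor\log_{16}(1/\epsilon)\rfloor)$. The ledgers then change only finitely often, and there are only finitely many probes.

The core keeps a forecast until a statistical test rejects it, as in Foster and Young [2003]. It orders the candidates along a space-filling curve, a device from Lipschitz optimization (Strongin and Sergeyev [2000]). Since $\Sigma$ is homeomorphic to a cube, there is a continuous surjection $P:[0,1]\to\Sigma$.

### 6.1 The Algorithm: Forecast the First Survivor

The active rounds that are not probes are grouped into *passes* $j=1,2,\dots$. Each pass consists of *blocks*, which are numbered $p=1,2,\dots$ across all passes. Pass $j$ starts with $W=U_k$ and repeats the following block.

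1. Let $x=P(s)$, where $s$ is the least number with $P(s)\in W$.
2. Forecast $x$ in successive active rounds. *Reject* it after the first number $N$ of these rounds for which
$$\Big|\sum_{t\text{ in the block}}(X_t-x)\Big|>1+|\mathcal A|\sqrt{N\log(2pN)} .$$
3. Delete from $W$ the open ball of radius $1/(jN)$ around $x$.

The set $W$ stays compact, so step 1 is well defined. The pass, along with its current block, ends as soon as $W$ is empty or a ledger changes. The rule $F_\epsilon$ is this core, guarded with the budget $b(T)=T/\log(T+2)$.

### 6.2 The Analysis

**Lemma 8.** *(A Last Pass) If the players use a fixed Lipschitz response $\pi$, then with probability 1 some pass never ends.*

*Proof.* We first discard two null events.

Sum $X_t-\pi(f_t)$ over the first $N$ rounds of block $p$, counting rounds that never occur as 0. This is a martingale in $N$. By Azuma–Hoeffding in each coordinate, its norm exceeds $|\mathcal A|\sqrt{N\log(2pN)}$ with probability at most $2|\mathcal A|(2pN)^{-2}$. This is summable over $p$ and $N$. So almost surely, for all large $p$,
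$$\text{if block $p$ rejects $x$ after $N$ rounds, then }|\pi(x)-x|>1/N.\tag{9}$$

Next, for each of the finitely many triples $(g,i,a)$ with $g\in G_k$, consider the sum of $\pi(f_t)^i[a]$ over the active rounds with $|f_t-g|\le r_k^2$. By the conditional Borel–Cantelli lemma, almost surely every triple for which this sum diverges enters $L_k$.

There are infinitely many active rounds and finitely many probes. So if every pass ends, there are infinitely many passes. Suppose this is the case. The ledgers eventually stop changing, and from then on $U_k$ and $E_k$ are fixed. Each later pass $j$ ends with $W$ empty, so it makes a forecast within $1/j$ of every point of $U_k$.

Take $x\in U_k$ and an action $a$ with $\pi(x)^i[a]>0$. A subsequence of the active forecasts converges to $x$, and some $g\in G_k$ is within $r_k^2$ of infinitely many of its terms. Then $|g-x|\le r_k^2$. By continuity of $\pi$, the sum for $(g,i,a)$ diverges. Hence $a\in S_k^i(x)$.

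This shows that $\pi(x)\in E_k(x)$ for all $x\in U_k$. By (3), (I3) and (I2), $\pi$ has a fixed point $x^*\in U_k$.

Let $\lambda$ be the Lipschitz constant of $\pi$. If a late pass $j\ge\lambda+1$ rejects $x$ after $N$ rounds, then (9) gives
$$\frac1N<|\pi(x)-x|\le(\lambda+1)|x-x^*|\le j\,|x-x^*| .$$
So $x^*$ is never deleted in that pass, and $W$ does not become empty. This is a contradiction. □

### 6.3 Completing the Proof

*Proof of Theorem 2.* The rule is uniformly weakly calibrated by Lemma 1. Work on the event of Lemma 8, and let $j$ be the last pass. During this pass $W$ only shrinks, so the parameter $s$ is nondecreasing and converges. Since $P$ is continuous, the active forecasts converge to a point $f^*\in U_k$.

Next we bound $D_T$. Consider the forecasts that the last pass rejects after at most $N$ rounds. They are pairwise at least $1/(jN)$ apart, so there are $O(N^m)$ of them. (Constants here may depend on the sample path.) At most $T/N$ blocks have run for more than $N$ rounds by time $T$. Taking $N=\lceil T^{1/(m+1)}\rceil$, the number of blocks begun by time $T$ is
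$$M=O\big(T^{m/(m+1)}\big).$$

Suppose a block has run for $N'$ rounds by time $T$. It was not rejected after $N'-1$ rounds, so its summed error has norm at most $3+|\mathcal A|\sqrt{N'\log(2T^2)}$. The forecast, and hence any test function, is constant on a block. By Cauchy–Schwarz,
$$D_T\le3M+|\mathcal A|\sqrt{MT\log(2T^2)}+O(1)=o(b(T)),$$
where the $O(1)$ accounts for the probes.

By Lemma 1, all but finitely many rounds are active. So $f_t\to f^*$ and $\pi(f_t)\to\pi(f^*)$. The martingale strong law gives $\frac1T\sum_{t\le T}X_t\to\pi(f^*)$, while calibration with $w=1$ gives $\frac1T\sum_{t\le T}X_t\to f^*$. Hence $f^*=\pi(f^*)$. Since $\pi$ is an $\epsilon$-response, $f^*\in NE_\epsilon$. This proves part 1.

As $\epsilon\to0$ we have $k\to\infty$ and, for $\epsilon\le1/16$, $\epsilon/r_k\le\sqrt\epsilon$. So Lemma 3 applies to $U_k$ once $\epsilon$ is below a threshold that depends only on the game and $\delta$. Since $f^*\in U_k$, part 2 follows. □
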